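\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\F{{\operatorname{F}}}
\def\t{{\scriptscriptstyle\top}}
\newcommand\dotp[1]{\langle #1 \rangle}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]

\title{The Incoherence Threshold for\\ Mixtures of Axis-Aligned Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of $k$ axis-aligned Gaussians with linearly independent means can be
estimated from polynomially many samples by the moment method of Anandkumar,
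Hsu, and Kakade, provided that the coherence (largest leverage score) of the
matrix of means is $O(1/\log k)$. No such condition is needed for
identifiability, nor for efficient estimation of spherical Gaussians. This work
shows that the condition can be relaxed to coherence at most $1/2$, and to no
larger constant. For every $\gamma>0$, we construct two mixtures in $\R^{2k}$
with coherence at most $1/2+\gamma$, weights $\Theta(1/k)$, variances $1+o(1)$,
and means in the unit ball with least singular value at least $1/k$. Their means
differ by a constant relative error, but their total variation distance is
$k^{-\Omega(\log k)}$. At coherence at most $1/2$, the endpoint included,
third-order moments yield all of the parameters in polynomial time.
\end{abstract}

\section{Introduction}

Gaussian mixtures with diagonal covariance matrices are among the most common
models for heterogeneous data. Their parameters are determined by their
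distribution~\citep{YS68}, but estimating them can take a number of samples
exponential in the number of components $k$~\citep{MV10}. The standard way
around this obstacle is to assume that the means are linearly independent, and
to let the sample size depend polynomially on the inverse of the least singular
value of the matrix $M$ of means.

\citet{AHK12} obtained a guarantee of this kind by splitting the coordinates at
random into three conditionally independent views. To make each view inherit
the rank of $M$, they added an \emph{incoherence condition}: each diagonal entry
of the orthogonal projector onto $\range(M)$ must be at most
$3/(32\ln(3k/\delta))$, where $\delta$ is the failure probability (their
Condition~D.1). We call the largest such entry the coherence of $M$. One could
reasonably suspect that this condition is an artifact of the splitting. The
method makes no use of the Gaussian shape of the components, and for spherical
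components \citet{HK13} used that shape to remove the condition entirely.

This work shows that incoherence is necessary, and determines how much of it is
necessary. The main result (Theorem~\ref{thm:lower}) is that at coherence
$1/2+\gamma$ and least singular value $1/k$, every estimator needs
\[ k^{\Omega(\log k/\log(1/\gamma))} \]
samples, whatever its running time. This is superpolynomial for every fixed
$\gamma$, and even for $\gamma=k^{-o(1)}$. It holds although the weights are
balanced and the covariances are within $o(1)$ of the identity. In the other
direction, Theorem~\ref{thm:upper} gives a polynomial-time estimator at coherence
at most $1/2$. Thus non-degenerate mixtures of axis-aligned Gaussians with
coherence at most a constant $\kappa$ have polynomial sample complexity
\emph{if and only if} $\kappa\le1/2$.

\subsection{Related work}

\noindent{\bf Lower bounds for Gaussian mixtures}.
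The hard instances of \citet{MV10} are one-dimensional, and those of
\citet{RV17} have dimension $O(\log k)$, so their means are far from
independent. Giving each component a small mean in a coordinate of its own does
not repair them, since correlations with that coordinate then reveal the
component. The statistical query bound of \citet{DKS17} is computational, and it
uses collinear means and covariances that are not axis-aligned. We know of no
published superpolynomial sample bound for axis-aligned Gaussians with
well-conditioned means, at any coherence. Such a bound must be a worst-case
statement about parameters: randomly perturbed mixtures in high dimension are
easy to learn~\citep{GHK15}, and density estimation needs only polynomially many
samples~\citep{ABH20}.

\smallskip
\noindent{\bf Moment completion}.
\citet{JO14} replaced the splitting of coordinates by completion of the
unobserved diagonal entries of the moments. \citet{SW15} state a guarantee for
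this approach at coherence below $1/4$, for product mixtures on the hypercube.
\citet{SCPW12} proved that trace minimization recovers the diagonal of a positive
semidefinite matrix whose range has coherence below $1/2$, and that this program
can fail above $1/2$. Our estimator combines these ideas; what it adds is
stability at the endpoint and a Gaussian identity that is needed there. The
failure of a second-moment program says nothing about estimators that use higher
moments, and these are what our lower bound must rule out.

\smallskip
\noindent{\bf Sources of the construction}.
We start from a version of the example of \citet{Chang96}, recalled in Appendix~G
of \citet{AHK12}, in which two mixtures share their pairwise moments. Our
quadrature rule is a well-conditioned form of the linear dependence among points
on a rational normal curve, which underlies the sharpness of Kruskal-type
uniqueness theorems~\citep{Derksen13}. The heat equation is a familiar cause of
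slow estimation in location-scale mixtures~\citep{HN16}. Finally, truncating a
sequence that is bounded in $\ell_\theta$ with $\theta<1$ is Stechkin's argument
from nonlinear approximation~\citep[see][]{DeVore98}.

\subsection{Outline}

Section~\ref{sec:warmup} fixes the model and treats a two-component example.
Section~\ref{sec:lower} develops the example into the lower bound, and
Section~\ref{sec:upper} gives the estimator. The appendices contain the proofs for
those two sections.

\subsection{Notations}

Let $[n]:=\{1,\dotsc,n\}$. We write $\|\cdot\|_2$ for Euclidean and spectral norms,
$\|\cdot\|_\F$ for the Frobenius norm, and $\sigma_k(M)$ for the $k$-th largest
singular value. For a function, $\|\cdot\|_1$ is the $L^1$ norm. The Gaussian
density is $\N(\mu,\Sigma)$, and $\phi:=\N(0,I)$ in the dimension given by
context. For a multi-index $\alpha$, let $|\alpha|:=\sum_i\alpha_i$ and
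$\alpha!:=\prod_i\alpha_i!$, and let $H_\alpha$ be the coefficient of $t^\alpha$ in
a power series $H(t)$.

\section{Warm-up: two components in four dimensions}\label{sec:warmup}

\subsection{Setting}

The observation $x\in\R^d$ has density $\sum_{j=1}^kw_j\N(\mu_j,\Sigma_j)$, where
$k\ge2$ and every $\Sigma_j$ is diagonal. Let $M:=[\mu_1|\dotsb|\mu_k]$.

\begin{condition}[Non-degeneracy]\label{cond:rank}
All weights $w_j$ are positive, and the columns of $M$ are linearly independent.
\end{condition}

With $\Pi$ the orthogonal projector onto $\range(M)$, the coherence is
\[ \coh(M):=\max_{i\in[d]}\Pi_{i,i}=\max_{y\neq0}\frac{\|My\|_\infty^2}{\|My\|_2^2}. \]

\subsection{Multilinear moments and the Gaussian correction}

Fix a small scale $\rho>0$ and put $D_i:=-\rho\,\partial/\partial x_i$. Every power
series $H$ below is a finite sum of polynomials times exponentials of linear
forms. Orthogonality of Hermite polynomials gives
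\begin{equation}\label{eq:hermite}
\|\partial^\alpha\phi\|_1\le\sqrt{\alpha!},
\end{equation}
so $H(D)\phi:=\sum_\alpha H_\alpha D^\alpha\phi$ converges in $L^1$. Its Fourier
transform is $H(\mathrm{i}\rho\zeta)e^{-\|\zeta\|_2^2/2}$. Hence identities between
such series give identities between signed densities, and $e^{\dotp{g,D}}$ is
translation by $\rho g$.

For an integer $J\ge1$, let $u(z):=\rho J\,(z,z,1,1)$ and $f_z:=\N(u(z),I_4)$.
Consider the unnormalized mixtures
\[ F_0:=f_1+f_{-1},\qquad F_0':=\tfrac25f_2+\tfrac85f_{-1/2}. \]
In both, the means span $\{(a,a,b,b):a,b\in\R\}$, so the coherence is exactly
$1/2$. Write $F_0-F_0'=\sum_z\omega_zf_z$, and define
\[ \chi(y):=(1+y)e^{-y}=\sum_{p\ge0}(1-p)\frac{(-y)^p}{p!}. \]

\begin{lemma}\label{lem:root}
$F_0-F_0'=\sum_zH_z(D)f_z$, where
$H_z(t):=\omega_z\bigl(1-\chi(Jzt_1)\chi(Jzt_2)\bigr)$.
\end{lemma}
\begin{proof}
We have $\sum_z\omega_zz^p=0$ for $p=0,1,2$. Therefore
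\[ \sum_z\omega_ze^{Jz(t_1+t_2)}\chi(Jzt_1)\chi(Jzt_2)
=\sum_z\omega_z(1+Jzt_1)(1+Jzt_2)=0. \qedhere \]
\end{proof}

If the coordinates were $\pm1$-valued with these means, the two mixtures would be
identical. With Gaussian coordinates they differ. However, $\chi$ has no linear
term, so the difference involves only second and higher derivatives in each
coordinate it touches. By the heat equation, a second derivative in one
coordinate is a change of variance that keeps the covariance diagonal. The
difference is therefore close to a signed combination of axis-aligned Gaussians
with small coefficients.

We cannot simply add those Gaussians to the mixtures, because their weights are
tiny and their means are nearly dependent. The next section imitates each of them
by perturbing a group of new, well-conditioned components. This leaves a much
smaller error of the same form, so the step can be repeated.

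\section{A lower bound above coherence one half}\label{sec:lower}

\subsection{Replacing derivatives by Gaussians}

Every signed Gaussian that is imitated uses up components. We therefore need a
differentiation formula of high order in which only a few coefficients are large.

\begin{lemma}\label{lem:diff}
There is a constant $C_0\ge10$ with the following property. For every integer
$m\ge1$ and every $\theta\in(0,1]$, there are $\tau_0,\dotsc,\tau_m\in[0,1]$ and
$c_0,\dotsc,c_m\in\R$ such that $\sum_l|c_l|^\theta\le C_0m^{2\theta}$, and
$\sum_lc_lf(\tau_l)=f'(0)$ for all polynomials $f$ of degree at most $m$.
\end{lemma}

The parameters of the construction are related as follows.

\begin{condition}[Scales]\label{cond:scales}
The integer $r\ge2$ is even, $n=2r-1$, $J\ge C_0n^4$ is an integer, and
$\Lambda\ge J^2$. Moreover,
\[ \lambda=\Lambda^{-8},\qquad\rho=\lambda^5,\qquad\Lambda^\theta=C_0n^2 . \]
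In particular $0<\theta\le1/2$.
\end{condition}

A \emph{residual} is a finite, non-empty list of terms $a_\nu f_\nu$, where
$a_\nu\in\R$ (possibly zero) and $f_\nu$ is an axis-aligned Gaussian density with
variances in $[1,1+J\lambda]$. Its \emph{cost} is $\sum_\nu|a_\nu|^\theta$.

We will write $D_i=\lambda^{-1}(\lambda D_i)$ and
$D_i^2=\lambda^9(\lambda\partial_i^2)$, and replace the bracketed operators by
finite differences. The scalar that this extracts from $D^\alpha$ is
\[ W_\alpha:=\prod_i\lambda^{9\lfloor\alpha_i/2\rfloor-(\alpha_i\bmod2)} . \]
The $i$-th factor equals $\lambda^{-1}$ if $\alpha_i=1$, and is at most
$\lambda^{\alpha_i+4}$ if $\alpha_i\ge2$. Also
$\rho^{|\alpha|}\le W_\alpha\le\lambda^{-|\alpha|}$. A series $H$ in at most $n$
variables is called \emph{$a$-small} if it has no constant term and
\[ \alpha!\,|H_\alpha|\,W_\alpha\le a\,(\Lambda\lambda)^{|\alpha|}
\quad\text{for all }\alpha. \]

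\begin{lemma}\label{lem:simulate}
Assume Condition~\ref{cond:scales}, and let $H$ be $a$-small. Then
$H(D)\phi=\sum_\nu a_\nu f_\nu+E$, where $\|E\|_1\le a\Lambda^{-J}$ and the sum is a
residual of cost at most $a^\theta/(4n)$ whose means have all entries in
$[0,\lambda\rho]$.
\end{lemma}

\subsection{Absorbing a signed Gaussian into new components}

The next lemma is where the number $1/2$ enters. A polynomial is called
multilinear if it has degree at most one in each variable.

\begin{lemma}\label{lem:quad}
Let $r\ge2$ be even and $n=2r-1$. There are $g_j,v_j\in\R^n$ and $b_j\in\R$, for
$j\in[r]$, such that:
\begin{enumerate}
\item $p(0)=\sum_{j=1}^r\bigl(b_j\,p(g_j)+\dotp{v_j,\nabla p(g_j)}\bigr)$ for every
multilinear polynomial $p$ on $\R^n$;
\item the columns of $G:=[g_1|\dotsb|g_r]$ are orthogonal, with lengths in
$[1/r,\sqrt2]$, and $\coh(G)=\frac rn=\frac12+\frac1{2n}$;
\item $\|g_j\|_\infty\le1$, $\|v_j\|_\infty\le n$, and $|b_j|\le3$.
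\end{enumerate}
\end{lemma}

So, as far as multilinear moments can tell, a small mass at the origin has the same
first-order effect as a small perturbation of $r$ unit masses at orthogonal
positions. The Gaussian version of the perturbed configuration is
\[ \Phi_a:=\sum_{j=1}^r(1+ab_j)\,\N\bigl(\rho(g_j+av_j),I_n\bigr). \]

\begin{lemma}\label{lem:absorb}
Assume Condition~\ref{cond:scales}, and let $|a|\le\lambda^4$. Then, on $\R^n$,
\[ a\phi=\Phi_a-\Phi_0+\sum_\nu a_\nu f_\nu+E,\qquad\|E\|_1\le r|a|\Lambda^{-J}, \]
where the sum is a residual of cost at most $|a|^\theta/2$, and the mean of each
$f_\nu$ is within $\ell_\infty$ distance $\lambda\rho$ of some $\rho g_j$.
\end{lemma}

\subsection{Main result: indistinguishable mixtures and sample complexity bound}

The construction in Figure~\ref{fig:construction} applies Lemma~\ref{lem:absorb}
repeatedly, each time to the largest remaining term and in a fresh block of
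coordinates.

\begin{figure}[h]
\framebox[\textwidth]{\small\begin{minipage}{0.95\textwidth}
\textbf{Construction.} Divide the $2k$ coordinates into four initial coordinates,
$J$ blocks of size $n$, and the rest. A density is standard normal in every
coordinate where it has not been specified.
\begin{enumerate}
\item Set $F:=F_0$ and $F':=F_0'$. Form the initial residual by applying
Lemma~\ref{lem:simulate} to the four terms of Lemma~\ref{lem:root}.
\item For $s=1,\dotsc,J$: remove from the residual a term $af$ with the largest
$|a|$. Write $f=f^-\otimes\phi$, where $\phi$ is the factor on block $s$. Add
$f^-\otimes\Phi_0$ to $F$, and add $f^-\otimes\Phi_a$ to $F'$. Add the terms
$a_\nu\,f^-\otimes f_\nu$ given by Lemma~\ref{lem:absorb} to the residual.
\item Add the same $k-2-Jr$ padding components to $F$ and $F'$. Each has mass one,
identity covariance, and mean $(\rho,\rho)$ on its own pair of unused coordinates.
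\item Normalize $F$ and $F'$ to probability distributions $P$ and $P'$.
\end{enumerate}
\end{minipage}}
\caption{Construction of two indistinguishable mixtures.}
\label{fig:construction}
\end{figure}

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ for which the following is true. Let
$\gamma\in(0,1/2]$, $\sigma\in(0,1)$, and $k$ satisfy
$K:=\min\{k,1/\sigma\}\ge\gamma^{-C}$. Then there are a number $R\in[4\sigma,1]$ and
two mixtures $P,P'$ of $k$ axis-aligned Gaussians in $\R^{2k}$ such that:
\begin{enumerate}
\item in each mixture, the weights lie in $[\frac1{3k},\frac2k]$, the variances lie
in $[1,1+\sigma^{1/6}]$, the means have length at most $R$, and the matrix of means
satisfies
\[ \sigma_k(M)\ge\sigma\qquad\text{and}\qquad\coh(M)\le\tfrac12+\gamma; \]
\item $\max_j\|\mu_j-\mu'_{\pi(j)}\|_2>R/4$ for every permutation $\pi$ on $[k]$;
\item $d_{\mathrm{TV}}(P,P')\le\sigma^{\,c\ln K/\ln(1/\gamma)}$.
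\end{enumerate}
Consequently, suppose that for every mixture as in item~1, an estimator using $N$
samples finds all of the means, up to permutation, to within
$\frac18\max_j\|\mu_j\|_2$ with probability at least $2/3$. Then
\[ N\ge\tfrac13\,(1/\sigma)^{\,c\ln K/\ln(1/\gamma)} . \]
\end{theorem}

\noindent{\bf On the range of parameters}.
For fixed $\gamma$ and $\sigma=k^{-\beta}$, with any fixed $\beta>0$, the bound is
$k^{\Omega(\log k)}$. The dimension, the inverse weights, and the condition number
of $M$ are all polynomial in $k$, and the relative accuracy is constant. For fixed
$k$ and $\sigma\to0$, the theorem says that the exponent of $1/\sigma$ must be at
least of order $\log k/\log(1/\gamma)$. We do not prove that this order is optimal.

\smallskip
\noindent{\bf On the error criterion}.
The criterion is the one in Theorem~3.1 of \citet{AHK12}, with $\epsilon=1/8$. The
two sets of means also differ in Hausdorff distance, by at least $\sigma/2$.
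Otherwise, since the means within a mixture are $\sqrt2\sigma$ apart, nearest
neighbors would give a permutation violating item~2.

\smallskip
\noindent{\bf On spherical components}.
The covariances are within $\sigma^{1/6}$ of the identity in spectral norm. So the
guarantee of \citet{HK13}, which needs no incoherence, cannot be extended even to
diagonal covariances this close to spherical.

\section{Estimation up to and including the threshold}\label{sec:upper}

Now suppose $\coh(M)\le1/2$, and define
\[ L:=\sum_jw_j\,\mu_j\otimes\mu_j,\qquad T:=\sum_jw_j\,\mu_j\otimes\mu_j\otimes\mu_j. \]
These are the moments of a model with three identical views, so Algorithm~B of
\citet{AHK12} recovers the means from them. Their entries with distinct indices are
the observable moments $\E[x_ix_l]$ and $\E[x_ix_lx_m]$. The remaining entries of
$L$ come from trace minimization.

\begin{lemma}\label{lem:sdp}
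Suppose $\coh(M)\le1/2$ and $|\hat L_{i,l}-L_{i,l}|\le\eta$ for all $i\ne l$. Let
$X$ minimize $\tr X$ subject to $X\succeq0$ and $|X_{i,l}-\hat L_{i,l}|\le\eta$ for
all $i\neq l$. Then $\|X-L\|_\F\le18\sqrt{d^3\eta\tr L}+5d\eta$.
\end{lemma}

This determines $\Pi$. If $y\in\range(\Pi)$ and $\|\Pi_{S,S}\|_2<1$, then the
entries of $y$ in $S$ can be \emph{filled in} from the others:
\begin{equation}\label{eq:fill}
y_S=(I-\Pi_{S,S})^{-1}\Pi_{S,S^c}\,y_{S^c}.
\end{equation}
Every fiber $T_{i,l,\cdot}$ lies in $\range(\Pi)$. The $\pm1$-valued example in
Section~\ref{sec:warmup} shows that this cannot determine $T$ at coherence $1/2$,
so Gaussianity has to be used. The vector
\[ y^{(i)}:=\sum_jw_j\bigl(M_{i,j}^2+(\Sigma_j)_{i,i}\bigr)\mu_j\in\range(\Pi) \]
has observable entries $y^{(i)}_l=\E[x_i^2x_l]$ for $l\ne i$. A Gaussian with mean
$\mu$ and variance $s$ has third moment $\mu^3+3\mu s$, and so
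\begin{equation}\label{eq:cube}
T_{i,i,i}=\tfrac12\bigl(3y^{(i)}_i-\E[x_i^3]\bigr).
\end{equation}
The resulting estimator is shown in Figure~\ref{fig:alg}.

\begin{figure}[h]
\framebox[\textwidth]{\small\begin{minipage}{0.95\textwidth}
\textbf{Algorithm C.} Use empirical averages for all observable moments, and
$\hat\Pi$ for $\Pi$ in~\eqref{eq:fill}.
\begin{enumerate}
\item Compute $X$ as in Lemma~\ref{lem:sdp}, and the projector $\hat\Pi$ onto its
top $k$ eigenvectors. Call $i\ne l$ \emph{twins} if $|\hat\Pi_{i,l}|>3/8$.
\item For each $i$, fill in entry $i$ of $\hat y^{(i)}$, and compute
$\hat T_{i,i,i}$ from~\eqref{eq:cube}.
\item For all $i\ne l$ that are not twins, fill in entries $\{i,l\}$ of
$\hat T_{i,l,\cdot}$, and extend by symmetry.
\item For each $i$ with a twin $l$, fill in entry $l$ of $\hat T_{i,i,\cdot}$, and
extend by symmetry.
\item Obtain $\hat M$ from Algorithm~B of \citet{AHK12}, applied to $X$ and $\hat T$.
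Return $\hat M$, $\hat w:=\hat M^\dagger\hat\E[x]$, and
$(\hat\Sigma_j)_{i,i}:=(\hat M^\dagger\hat y^{(i)})_j/\hat w_j-\hat M_{i,j}^2$.
\end{enumerate}
\end{minipage}}
\caption{Estimator for coherence at most $1/2$ (Algorithm C).}
\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:upper}
There is a constant $C>0$ for which the following is true. Assume
Condition~\ref{cond:rank} and $\coh(M)\le1/2$. Let $\Gamma$ be a known upper bound
on $d$, $1/\sigma_k(M)$, and all of the $1/w_j$, $\|\mu_j\|_2$, and
$\|\Sigma_j\|_2$. Let $\epsilon,\delta\in(0,1)$. Given
$N\ge(\Gamma/(\epsilon\delta))^C$ samples, Algorithm~C with a suitable $\eta$ runs
in time polynomial in $N$. With probability at least $1-\delta$, it returns all
means, weights, and variances to within $\epsilon$, up to a common permutation.
\end{theorem}

The bound does not depend on the gap $1/2-\coh(M)$, which may be zero.

\begin{thebibliography}{99}\small
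\bibitem[Anandkumar et~al.(2012)]{AHK12} A.~Anandkumar, D.~Hsu, and S.~M. Kakade.
A method of moments for mixture models and hidden Markov models. \emph{COLT}, 2012.
arXiv:1203.0683.
\bibitem[Ashtiani et~al.(2020)]{ABH20} H.~Ashtiani, S.~Ben-David, N.~Harvey, C.~Liaw,
A.~Mehrabian, and Y.~Plan. Near-optimal sample complexity bounds for robust learning
of Gaussian mixtures via compression schemes. \emph{J. ACM}, 2020.
\bibitem[Chang(1996)]{Chang96} J.~T. Chang. Full reconstruction of Markov models on
evolutionary trees: identifiability and consistency. \emph{Math. Biosci.}, 1996.
\bibitem[Derksen(2013)]{Derksen13} H.~Derksen. Kruskal's uniqueness inequality is
sharp. \emph{Linear Algebra Appl.}, 2013.
\bibitem[DeVore(1998)]{DeVore98} R.~A. DeVore. Nonlinear approximation.
\emph{Acta Numerica}, 1998.
\bibitem[Diakonikolas et~al.(2017)]{DKS17} I.~Diakonikolas, D.~M. Kane, and
A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional
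Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem[Ge et~al.(2015)]{GHK15} R.~Ge, Q.~Huang, and S.~M. Kakade. Learning mixtures
of Gaussians in high dimensions. \emph{STOC}, 2015.
\bibitem[Ho and Nguyen(2016)]{HN16} N.~Ho and X.~Nguyen. Convergence rates of
parameter estimation for some weakly identifiable finite mixtures.
\emph{Ann. Statist.}, 2016.
\bibitem[Hsu and Kakade(2013)]{HK13} D.~Hsu and S.~M. Kakade. Learning mixtures of
spherical Gaussians: moment methods and spectral decompositions. \emph{ITCS}, 2013.
\bibitem[Jain and Oh(2014)]{JO14} P.~Jain and S.~Oh. Learning mixtures of discrete
product distributions using spectral decompositions. \emph{COLT}, 2014.
\bibitem[Moitra and Valiant(2010)]{MV10} A.~Moitra and G.~Valiant. Settling the
polynomial learnability of mixtures of Gaussians. \emph{FOCS}, 2010.
\bibitem[Regev and Vijayaraghavan(2017)]{RV17} O.~Regev and A.~Vijayaraghavan. On
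learning mixtures of well-separated Gaussians. \emph{FOCS}, 2017.
\bibitem[Saunderson et~al.(2012)]{SCPW12} J.~Saunderson, V.~Chandrasekaran, P.~A.
Parrilo, and A.~S. Willsky. Diagonal and low-rank matrix decompositions, correlation
matrices, and ellipsoid fitting. \emph{SIAM J. Matrix Anal. Appl.}, 2012.
\bibitem[Schramm and Weitz(2015)]{SW15} T.~Schramm and B.~Weitz. Symmetric tensor
completion from multilinear entries and learning product mixtures over the hypercube.
arXiv:1506.03137, 2015.
\bibitem[Yakowitz and Spragins(1968)]{YS68} S.~J. Yakowitz and J.~D. Spragins. On the
identifiability of finite mixtures. \emph{Ann. Math. Statist.}, 1968.
\end{thebibliography}

\appendix

\section{Proofs and details from Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:diff}}

Set $\tau_0:=0$. For $l\in[m]$, set $h_l:=\exp(-1/(\theta\sqrt l))$ and
$\tau_l:=h_ll^2/m^2$. Lagrange interpolation of the polynomial
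$(f(\tau)-f(0))/\tau$ at $\tau_1,\dotsc,\tau_m$ gives
\[ f'(0)=\sum_{l=1}^m\beta_l\,\frac{f(\tau_l)-f(0)}{\tau_l},\qquad
\beta_l:=\prod_{i\in[m]\setminus\{l\}}\Bigl(1-\frac{\tau_l}{\tau_i}\Bigr)^{-1}. \]
So we take $c_l:=\beta_l/\tau_l$ for $l\ge1$, and $c_0:=-\sum_{l\ge1}c_l$.

The sequence $h_l$ is increasing. Hence $1-\tau_l/\tau_i\ge1-l^2/i^2$ for $i>l$, and
$\tau_l/\tau_i-1\ge(h_l/h_i)(l^2/i^2-1)$ for $i<l$. Moreover,
\[ \prod_{i\in[m]\setminus\{l\}}\Bigl|1-\frac{l^2}{i^2}\Bigr|
=\frac{(m-l)!\,(m+l)!}{2\,(m!)^2}\ge\frac12 . \]
Using $\sum_{i\le l}i^{-1/2}\ge2\sqrt l-2$, we get
\[ |\beta_l|^\theta\le2\prod_{i<l}(h_i/h_l)^\theta
=2\exp\Bigl(\sqrt l-\sum_{i\le l}i^{-1/2}\Bigr)\le2e^{2-\sqrt l}. \]
Finally, $\tau_l^{-\theta}\le\tau_1^{-\theta}=e\,m^{2\theta}$ and
$|c_0|^\theta\le\sum_{l\ge1}|c_l|^\theta$. The lemma follows with
$C_0:=4e^3\sum_{l\ge1}e^{-\sqrt l}$. \qed

\subsection{Proof of Lemma~\ref{lem:simulate}}

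There are at most $n^p\le\Lambda^p$ multi-indices with $|\alpha|=p$, and
$\Lambda\lambda=\Lambda^{-7}$. By~\eqref{eq:hermite} and $\rho^{|\alpha|}\le W_\alpha$,
the terms of $H(D)\phi$ with $|\alpha|>J$ have total $L^1$ norm at most
$a\sum_{p>J}\Lambda^{-6p}\le a\Lambda^{-6J}$. We put them in $E$.

Take $c_l,\tau_l$ from Lemma~\ref{lem:diff} with $m=J$. Then
$\sum_l|c_l|^\theta\le C_0J^{2\theta}\le\Lambda^{2\theta}$, and so
$\sum_l|c_l|\le\Lambda^2$. For $1\le|\alpha|\le J$, write
\[ D^\alpha=W_\alpha X_1\dotsm X_q,\qquad q\le|\alpha|, \]
where coordinate $i$ contributes $\lfloor\alpha_i/2\rfloor$ factors
$\lambda\partial_i^2$ and $(\alpha_i\bmod2)$ factors $\lambda D_i$. Replace each
factor $X$ by $\hat X:=\sum_lc_le^{\tau_lX}$.

The operator $e^{\tau\lambda\partial_i^2}$ adds $2\tau\lambda$ to the $i$-th
variance, and $e^{\tau\lambda D_i}$ adds $\tau\lambda\rho$ to the $i$-th mean. Thus
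expanding $\sum_{1\le|\alpha|\le J}H_\alpha W_\alpha\hat X_1\dotsm\hat X_q\phi$ gives a
residual whose means have entries in $[0,\lambda\rho]$. Its cost is at most
\[ \sum_{p\ge1}n^p\,(a\Lambda^{-7p})^\theta\Lambda^{2\theta p}
=a^\theta\sum_{p\ge1}(n\Lambda^{-5\theta})^p
\le a^\theta\sum_{p\ge1}n^{-9p}\le\frac{a^\theta}{4n}. \]

It remains to bound the error of the replacement. Each $e^{\tau X}$ with $\tau\ge0$
is a contraction on $L^1$. So $\hat X$ has operator norm at most $\Lambda^2$, and
Taylor's theorem with integral remainder gives
$\|(\hat X-X)f\|_1\le\Lambda^2\|X^{J+1}f\|_1$ for Schwartz functions $f$.
By~\eqref{eq:hermite}, a product of $p$ factors $X$, with $J<p\le2J$, maps $\phi$ to a
function of $L^1$ norm at most
$\lambda^p\sqrt{(2p)!}\le(4J\lambda)^p\le\Lambda^{-7J}$. Therefore
\begin{align*}
\|(\hat X_1\dotsm\hat X_q-X_1\dotsm X_q)\phi\|_1
&\le\sum_{i=1}^q\|\hat X_1\dotsm\hat X_{i-1}(\hat X_i-X_i)X_{i+1}\dotsm X_q\phi\|_1\\
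&\le J\Lambda^{2J}\Lambda^{-7J}\le\Lambda^{-4J}.
\end{align*}
Since $\sum_\alpha|H_\alpha|W_\alpha\le a$, we conclude that
$\|E\|_1\le a(\Lambda^{-4J}+\Lambda^{-6J})\le a\Lambda^{-J}$. \qed

\subsection{Proof of Lemma~\ref{lem:quad}}

Let $\xi_j:=(2j-1)\pi/(2r)$ for $j\in[r]$ and $y_i:=(2i-1)\pi/(2n)$ for $i\in[n]$.
These are the zeros of $\cos r\xi$ and $\cos n\xi$ in $(0,\pi)$. Since $r$ is even and
$n$ is odd, $\xi_j-y_i$ is an odd multiple of $\pi/(2nr)$. Hence
\begin{equation}\label{eq:sines}
|\sin(\xi_j-y_i)|\ge\frac1{nr},\qquad\text{and also}\qquad\sin\xi_j\ge\frac1r .
\end{equation}
Define a curve $\psi=(\psi_1,\dotsc,\psi_n)$ and a function $h$, both $\pi$-periodic, by
\[ \psi_i(\xi):=\frac{\cos(ry_i)\,\sin\xi}{r\,\sin(\xi-y_i)},\qquad
h(\xi):=\frac{\cos n\xi}{\sin\xi}, \]
and set
\[ g_j:=\psi(\xi_j),\qquad b_j:=-h'(\xi_j)/r^2,\qquad v_j:=-h(\xi_j)\psi'(\xi_j)/r^2 . \]

For the first claim, consider the $\pi$-periodic meromorphic function
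$h(\xi)\,p(\psi(\xi))/\cos^2r\xi$. Because $p$ is multilinear, $p\circ\psi$ has at
most a simple pole at each $y_i$, and the zero of $h$ there cancels it. As
$|\mathrm{Im}\,\xi|\to\infty$, the curve $\psi$ stays bounded, so the function is
$O(e^{(n-1-2r)|\mathrm{Im}\,\xi|})$ and tends to zero. Its residues in one period
therefore sum to zero. The residue at $0$ is $p(0)$. Near $\xi_j$ we have
$1/\cos^2r\xi=r^{-2}(\xi-\xi_j)^{-2}+O(1)$, so the residue at $\xi_j$ is
\[ r^{-2}\,(h\cdot p\circ\psi)'(\xi_j)=-b_jp(g_j)-\dotp{v_j,\nabla p(g_j)}. \]
There are no other poles, and the first claim follows.

For the second claim, let
$\mathcal D(y):=\sin(ry)/\sin y=\sum_{l=0}^{r-1}e^{\mathrm i(2l-r+1)y}$. Since
$\sin(r(\xi_j-y_i))=(-1)^{j-1}\cos(ry_i)$,
\[ G_{i,j}=(-1)^{j-1}\,\frac{\sin\xi_j}{r}\,\mathcal D(\xi_j-y_i). \]
For integers $0<|q|<r$, both $\sum_ie^{2\mathrm iqy_i}$ and
$\sum_je^{2\mathrm iq\xi_j}$ vanish. Expanding $\mathcal D$ therefore gives
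\[ \sum_{i=1}^n\mathcal D(\xi_j-y_i)\mathcal D(\xi_{j'}-y_i)
=n\mathcal D(\xi_j-\xi_{j'})=nr\,\mathbf 1\{j=j'\},\qquad
\sum_{j=1}^r\mathcal D(\xi_j-y_i)^2=r^2 . \]
So the columns of $G$ are orthogonal, with lengths
$\sqrt{n/r}\,\sin\xi_j\in[1/r,\sqrt2]$. Every diagonal entry of the projector onto
their span is $r^2/(nr)=r/n$.

For the third claim, $|\mathcal D|\le r$ gives $\|g_j\|_\infty\le1$.
By~\eqref{eq:sines}, $|h(\xi_j)|\le r$ and $|h'(\xi_j)|\le nr+r^2\le3r^2$, and
\[ |\psi_i'(\xi_j)|=\frac{|\mathcal D(\xi_j-y_i)|\,\sin y_i}{r\,|\sin(\xi_j-y_i)|}\le nr . \]
These give the bounds on $b_j$ and $v_j$. \qed

\subsection{Proof of Lemma~\ref{lem:absorb}}

Apply Lemma~\ref{lem:quad} to $p(y)=\prod_i(1+y_it_i)$, and use $1+y=e^y\chi(y)$. This
gives
\[ 1=\sum_{j=1}^re^{\dotp{g_j,t}}\bigl(b_j+\dotp{v_j,t}+A_j(t)\bigr), \]
where
\[ A_j(t):=b_j\Bigl(\prod_i\chi(G_{i,j}t_i)-1\Bigr)
+\sum_i(v_j)_i\,t_i\Bigl(e^{-G_{i,j}t_i}\prod_{l\ne i}\chi(G_{l,j}t_l)-1\Bigr). \]
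Let $B_j(t):=(1+ab_j)e^{a\dotp{v_j,t}}-1-ab_j-a\dotp{v_j,t}$. Multiplying the identity
by $a$, substituting $t=D$, and applying it to $\phi$ yields
\begin{equation}\label{eq:absorb}
a\phi=\Phi_a-\Phi_0+\sum_{j=1}^r(aA_j-B_j)(D)\,\N(\rho g_j,I_n).
\end{equation}

We check that $aA_j-B_j$ is $|a|$-small. Neither series has a constant term. Since
$\chi$ has no linear term, every monomial $t^\alpha$ of $A_j$ has at least one exponent
$\ge2$ and at most one exponent equal to $1$. For such $\alpha$,
$W_\alpha\le\lambda^{|\alpha|}$. The coefficients of $y^p$ in $\chi(gy)$ and in
$ye^{-gy}$ are at most $2^p/p!$ in absolute value when $|g|\le1$. Hence
\[ \alpha!\,|(aA_j)_\alpha|\,W_\alpha\le|a|\,(3+n^2)(2\lambda)^{|\alpha|}. \]
Next, $\alpha!\,|(B_j)_\alpha|$ is at most $3na^2$ when $|\alpha|=1$, and at most
$2(n|a|)^{|\alpha|}$ when $|\alpha|\ge2$. In both cases it is at most
$3n^{|\alpha|}|a|^{1+|\alpha|/2}$. Using $|a|^{1/2}\le\lambda^2$ and
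$W_\alpha\le\lambda^{-|\alpha|}$,
\[ \alpha!\,|(B_j)_\alpha|\,W_\alpha\le3|a|\,(n\lambda)^{|\alpha|}. \]
For $|\alpha|\ge1$, the two bounds add to at most $|a|(\Lambda\lambda)^{|\alpha|}$.

Now apply Lemma~\ref{lem:simulate}, translated by $\rho g_j$, to each term of the sum
in~\eqref{eq:absorb}. The total cost is at most $r|a|^\theta/(4n)\le|a|^\theta/2$, and
the total error is at most $r|a|\Lambda^{-J}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent{\bf Parameters}.
Let $r$ be the least positive even integer with $n:=2r-1\ge1/\gamma$, so that
$n\le3/\gamma$. Put
\[ J:=\lfloor K^{1/81}\rfloor,\qquad\rho:=J\sigma,\qquad\Lambda:=\rho^{-1/40},
\qquad R:=4\rho J . \]
If $C$ is large enough, then $J\ge C_0n^4$. Since $J^{81}\le1/\sigma$, we have
$\Lambda\ge\max\{J^2,\sigma^{-2/81}\}$ and $4\sigma\le R\le1$. Define $\lambda$ and
$\theta$ so that Condition~\ref{cond:scales} holds. Note that $2+Jr\le J^2\le k$. The
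construction produces $k$ components and uses $4+Jn+2(k-2-Jr)=2k-J$ coordinates. All
variances are between $1$ and $1+J\lambda\le1+\Lambda^{-7}\le1+\sigma^{1/6}$.

\smallskip
\noindent{\bf Total variation distance and weights}.
In each series $H_z$ of Lemma~\ref{lem:root}, there is no constant term and no exponent
equal to $1$. Its monomials thus have $W_\alpha\le\lambda^{|\alpha|+4}$, and
$\alpha!\,|(H_z)_\alpha|\le2(4J)^{|\alpha|}\le\Lambda^{|\alpha|}$. So $H_z$ is
$\lambda^4$-small. By Lemma~\ref{lem:simulate}, after step~1 we have
\begin{equation}\label{eq:invariant}
F-F'=(\text{sum of the residual})+E,
\end{equation}
where the residual has cost at most $\lambda^{4\theta}\le1$, and
$\|E\|_1\le4\lambda^4\Lambda^{-J}$.

Consider round $s$ of step~2, and let $a_s$ be the coefficient removed. By induction,
the cost is at most $\lambda^{4\theta}$, so $|a_s|\le\lambda^4$. Also by induction, every
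density in the residual is standard normal on blocks $s,\dotsc,J$. So the round is well
defined. By Lemma~\ref{lem:absorb}, it preserves~\eqref{eq:invariant}, adds at most
$r\lambda^4\Lambda^{-J}$ to $\|E\|_1$, and lowers the cost by at least $|a_s|^\theta/2$.

The new coefficients are no larger than $|a_s|$ in absolute value, so
$|a_1|\ge\dotsb\ge|a_J|$, and $|a_J|$ bounds every coefficient left at the end. The cost
stays non-negative, so $|a_J|^\theta\le2/J$. The final residual therefore satisfies
\[ \sum_\nu|a_\nu|\le|a_J|^{1-\theta}\sum_\nu|a_\nu|^\theta\le(2/J)^{1/(2\theta)}
=\Lambda^{-\ell},\qquad\ell:=\frac{\ln(J/2)}{2\ln(C_0n^2)} . \]
Also $\|E\|_1\le(4+Jr)\lambda^4\Lambda^{-J}\le\Lambda^{-\ell}$. Hence
$\|F-F'\|_1\le2\Lambda^{-\ell}\le4/J\le1$.

The total mass of $F$ is $k$, so that of $F'$ lies in $[k-1,k+1]$. All component masses
lie in $[2/5,8/5]$, which gives the bounds on the weights. Normalizing,
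\[ d_{\mathrm{TV}}(P,P')\le\|F-F'\|_1/k\le\Lambda^{-\ell}\le\sigma^{2\ell/81}. \]
Since $\ln(J/2)=\Omega(\ln K)$ and $\ln(C_0n^2)=O(\ln(1/\gamma))$, this is item~3.

\smallskip
\noindent{\bf Singular values and coherence}.
The padding components contribute separate diagonal blocks to the matrix of means, each
with singular value $\sqrt2\rho\in[\sigma,R]$ and coherence $1/2$. So it suffices to
treat the remaining block, of size $(4+Jn)\times(2+Jr)$. Call it $M$; the argument is
the same for both mixtures.

Assign a \emph{nominal mean} to each component and residual term as follows. The
component $f_z$, and the initial terms arising from $H_z$, get $u(z)$. If the term
removed in round $s$ has nominal mean $\bar\mu$, then the $j$-th new component gets
$\bar\mu+\rho g_j$, with $g_j$ placed in block $s$. So do the new residual terms that
Lemma~\ref{lem:absorb} places near $\rho g_j$. A round changes only block $s$, and
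$\|\rho a_sv_j\|_\infty\le\lambda\rho$. Hence every mean is within $\lambda\rho$ of its
nominal mean in each entry. Both dimensions of $M$ are at most $J^2$, so the matrix
$\bar M$ of nominal means satisfies
\begin{equation}\label{eq:nominal}
\|M-\bar M\|_2\le J^2\lambda\rho\le J^{-14}\rho .
\end{equation}

The nominal mean $\bar\mu$ of a removed term is either an earlier column of $\bar M$ or
one of the four vectors $u(z)$. Each $u(z)$ is one of the first two columns or a
combination of them. The coefficients are $(\frac32,-\frac12)$ and $(\frac14,\frac34)$ for
$F$, and $(\frac35,\frac25)$ and $(-\frac15,\frac65)$ for $F'$. Subtracting $\bar\mu$ from
the columns created in each round thus gives
\[ \bar MU=\blkdiag(M_0,\rho G,\dotsc,\rho G). \]
Here $M_0\in\R^{4\times2}$ holds the two initial means, and $U$ is unit upper triangular
with columns of length at most $2$. Hence $\|U\|_2\le3\sqrt{Jr}$. Direct computation gives
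$\sigma_2(M_0)\ge\rho J$ and $\coh(M_0)=1/2$. By Lemma~\ref{lem:quad} and $J\ge36r^3$,
\[ \coh(\bar M)=\frac rn,\qquad
\sigma_{\min}(\bar M)\ge\frac{\rho/r}{3\sqrt{Jr}}\ge\frac{2\rho}{J}. \]
Now~\eqref{eq:nominal} gives $\sigma_{\min}(M)\ge\rho/J=\sigma$. It also gives
$\|(M-\bar M)y\|_2\le J^{-13}\|\bar My\|_2$ for all $y$, and therefore
\[ \coh(M)\le\biggl(\frac{\sqrt{r/n}+J^{-13}}{1-J^{-13}}\biggr)^2
\le\frac12+\frac1n\le\frac12+\gamma . \]
Each nominal mean has length at most $\rho\sqrt{10J^2+2J}$, so each mean has length at
most $4\rho J=R$. This completes item~1.

\smallskip
\noindent{\bf Distance between the parameters}.
The first two entries of every mean are within $\lambda\rho$ of $\rho Jz$ for a unique
$z\in\{2,1,0,-\frac12,-1\}$, with $z=0$ for the padding. Steps~2 and~3 add components to
$F$ and $F'$ in pairs with the same $z$. So $P'$ has exactly one more component with $z=2$
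than $P$ has. Every permutation therefore matches a mean with $z=2$ to a mean with
$z\le1$. Their distance is at least $\sqrt2\rho(J-2\lambda)>R/4$, which is item~2.

\smallskip
\noindent{\bf Sample complexity}.
By item~2, no output is within $R/8$ of the means of both $P$ and $P'$. An estimator as in
the theorem thus forces
$\frac13\le d_{\mathrm{TV}}(P^{\otimes N},P'^{\otimes N})\le N\,d_{\mathrm{TV}}(P,P')$. \qed

\section{Proofs and details from Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:sdp}}

Let $Q:=I-\Pi$. We first find a matrix $Y$ with unit diagonal such that $Y\Pi=0$ and
$Y\succeq Q/(81d)$. The form of this certificate is due to \citet{SCPW12}; the additional
point is a lower bound on it that persists at coherence $1/2$.

Put $A_{i,l}:=Q_{i,l}^2/Q_{l,l}^2$ for $i\ne l$, and $A_{i,i}:=0$. We have
$1/2\le Q_{l,l}\le1$ and $\sum_{l\ne i}Q_{i,l}^2=\Pi_{i,i}Q_{i,i}$. So the $i$-th row sum of
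$A$ is at most $4\Pi_{i,i}Q_{i,i}\le\min\{1,4\Pi_{i,i}\}$. The map $z\mapsto\mathbf 1-Az$
thus sends $[0,1]^d$ to itself, and it has a fixed point $z$ by Brouwer's theorem. Let
\[ Y:=Q\diag\bigl(z_l/Q_{l,l}^2:l\in[d]\bigr)Q . \]
Then $Y\Pi=0$ and $Y_{i,i}=z_i+(Az)_i=1$. The fixed point equation also gives
\begin{equation}\label{eq:fixed}
1-z_i\le4\Pi_{i,i},\qquad
\sum_{l\ne i}Q_{i,l}^2(1-z_l)\le\sum_lA_{i,l}(1-z_l)\le z_i .
\end{equation}

Take a unit vector $u\in\range(Q)$, and let $s:=\sum_iz_iu_i^2\le u^\t Yu$. Let $Q^\circ$ be
the off-diagonal part of $Q$; it has $\|Q^\circ\|_2\le1$. From $Qu=u$ we get
$(Q^\circ u)_i=\Pi_{i,i}u_i$. Split $u_l=z_lu_l+(1-z_l)u_l$. By~\eqref{eq:fixed} and the
Cauchy--Schwarz inequality,
\[ \frac{1-s}4\le\sum_i\Pi_{i,i}u_i^2=u^\t Q^\circ u
\le\sqrt s+\sum_i|u_i|\sqrt{z_i}\le2\sqrt{ds}. \]
As $s\le1$, this gives $1\le9\sqrt{ds}$, and so $Y\succeq Q/(81d)$.

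Now write $X-L=\Delta+E$, where $\Delta$ is diagonal and $E$ has zero diagonal. Then
$|E_{i,l}|\le2\eta$. Since $L$ is feasible, $\tr\Delta\le0$ and $\|X\|_2\le\tr L$. Using
$YL=0$ and $|Y_{i,l}|\le1$,
\[ \frac{\tr(QXQ)}{81d}\le\tr(YX)=\tr\Delta+\tr(YE)\le2d^2\eta . \]
Hence $\|QX\|_\F^2\le\|X\|_2\tr(QXQ)\le162\,d^3\eta\tr L$. Finally, $Q\Delta=QX-QE$, while
$\|Q\Delta\|_\F^2=\sum_iQ_{i,i}\Delta_{i,i}^2\ge\|\Delta\|_\F^2/2$ and
$\|E\|_\F\le2d\eta$. Combining these bounds proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We use Theorem~3.1 of \citet{AHK12} for three identical views. Its proof uses the moment
estimates only through bounds on their errors. Since $\sigma_k(L)\ge\Gamma^{-3}$ and the
means are at least $1/\Gamma$ apart, it gives the following statement, for an absolute
constant $C_1$.

\begin{quote}
Let $\epsilon'\in(0,1)$. If $\|X-L\|_\F$ and $\|\hat T-T\|_\F$ are at most
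$(\epsilon'\delta/\Gamma)^{C_1}$, then Algorithm~B, run with
$\hat P_{1,2}=\hat P_{1,3}=X$ and $\hat P_{1,2,3}=\hat T$, returns all means to within
$\epsilon'$, up to permutation, with probability at least $1-\delta/2$.
\end{quote}

Take $\eta:=(\epsilon\delta/\Gamma)^{C_2}$ for a large constant $C_2$. Monomials in $x$ of
degree at most three have variance $\Gamma^{O(1)}$. By Chebyshev's inequality and a union
bound, if $C$ is large enough, then all of their empirical averages are $\eta$-accurate with
probability at least $1-\delta/2$. Condition on this event. Lemma~\ref{lem:sdp} and Wedin's
perturbation bound give
\[ \|X-L\|_\F\le\Gamma^{O(1)}\sqrt\eta,\qquad
\|\hat\Pi-\Pi\|_2\le\frac{2\|X-L\|_2}{\sigma_k(L)}\le\Gamma^{O(1)}\sqrt\eta\le0.02 . \]

Twins have $|\Pi_{i,l}|>0.355>1/\sqrt8$. Since $\sum_{l\ne i}\Pi_{i,l}^2\le1/4$, each index
has at most one twin. So in step~4, the entry $l$ is the only entry of $\hat T_{i,i,\cdot}$
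that steps~2 and~3 have not supplied. A pair $S=\{i,l\}$ of non-twins has
$\|\Pi_{S,S}\|_2\le1/2+0.395$, and a singleton has $\|\Pi_{S,S}\|_2\le1/2$. Thus in every use
of~\eqref{eq:fill}, both $\Pi_{S,S}$ and $\hat\Pi_{S,S}$ have norm at most $0.92$, and
\[ \|\hat y_S-y_S\|_2=O\bigl(\|\hat y_{S^c}-y_{S^c}\|_2+\|\hat\Pi-\Pi\|_2\|y\|_2\bigr). \]
No entry passes through more than two successive uses of~\eqref{eq:fill}. Hence $\hat T$ and
all of the $\hat y^{(i)}$ have error $\Gamma^{O(1)}\sqrt\eta$.

For any constant $C_3$, a large enough $C_2$ now lets us apply the quoted statement with
$\epsilon':=\epsilon\,\Gamma^{-C_3}$. The formulas for the weights and variances in step~5 are
exact at the true values. Since $\sigma_k(M)\ge1/\Gamma$ and $w_j\ge1/\Gamma$, they amplify
small errors by at most $\Gamma^{O(1)}$. A large enough $C_3$ gives accuracy $\epsilon$.

It is enough to solve the semidefinite program to additive accuracy $\eta$ in its objective
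and linear constraints, which changes only the constants in Lemma~\ref{lem:sdp}. The other
steps are standard linear algebra, so the running time is polynomial. \qed

\end{document}
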